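# Efficiency bounds for predicting random effects in crossed mixed effect models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far any predictor can improve on empirical best linear unbiased predictors (EBLUPs) in balanced two-way crossed mixed effect models. The covariates are bounded and nondegenerate. The random effects and errors have finite fourth moments but are otherwise arbitrary, so they may be skewed, discrete or singular. The numbers of rows, columns and (with interactions) replicates increase at unrestricted relative rates. For every fixed linear combination of random effects, we obtain the local minimax mean squared error up to a remainder of smaller order than the reciprocal of the smallest relevant dimension. We attain it with a predictor that does not know the distributions. Of the three terms in the asymptotic variance of the EBLUP of a row effect, the one due to the intercept can never be reduced. The other two are replaced by an inverse Fisher information and a Gaussian minimum mean squared error, and both can vanish. When the random effects have densities and the bound is nondegenerate, we also find and attain the smallest expected length of a locally uniformly valid prediction interval.

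## 1 Introduction

Crossed mixed effect models describe responses that are classified in two ways, such as ratings classified by customer and by movie. The quantity of interest is often the realised effect of a particular row, column or cell. It is usually predicted by an empirical best linear unbiased predictor (EBLUP); see Robinson (1991).

The accuracy of EBLUPs has been studied in some detail. Prasad and Rao (1990), Das et al. (2004) and Hall and Maiti (2006) approximated and estimated their mean squared error (MSE). Jiang (1998) proved consistency results without normality, and Lyu and Welsh (2022) obtained the asymptotic distribution in nested models. Using the estimation theory of Lyu et al. (2024), Lyu et al. (2025) proved central limit theorems for EBLUPs in crossed models, assuming only moments for the random terms. These theorems leave open how accurately the effects *can* be predicted in the same generality. The purpose of this paper is to answer that question.

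For a table with $g$ rows and $h$ columns, the model without interaction is
$$
y_{ij}=\xi_0+\mathbf x_i^{(a)T}\boldsymbol\xi_1+\mathbf x_j^{(b)T}\boldsymbol\xi_2+\mathbf x_{ij}^{(ab)T}\boldsymbol\xi_3+\alpha_i+\beta_j+e_{ij}. \tag{1}
$$
With $m$ replicates in each cell, the model with interaction is
$$
y_{ijk}=\xi_0+\mathbf x_i^{(a)T}\boldsymbol\xi_1+\mathbf x_j^{(b)T}\boldsymbol\xi_2+\mathbf x_{ij}^{(ab)T}\boldsymbol\xi_3+\mathbf x_{ijk}^{(w)T}\boldsymbol\xi_4+\alpha_i+\beta_j+\gamma_{ij}+e_{ijk}. \tag{2}
$$
All the random terms are independent with mean zero. Their distributions $F_\alpha,F_\beta,F_\gamma,F_e$ are unknown and have variances $\sigma_\alpha^2,\sigma_\beta^2,\sigma_\gamma^2,\sigma_e^2$.

In model (1), Lyu et al. (2025) show that the error of the EBLUP of $\alpha_i$ has asymptotic variance
$$
\operatorname{MSE}_{LSW}(\alpha_i)=\frac{\sigma_e^2}{h}+\frac{\sigma_\alpha^2}{g}+\frac{(H_{ii}^{(a)}-1)\sigma_\alpha^2}{g}, \tag{3}
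$$
where $H_{ii}^{(a)}/g$ is the leverage of row $i$. The three terms come from the noise in the row, the unknown intercept and the unknown row slopes. With bounded covariates and finite fourth moments, we show that the local minimax MSE over all predictors is
$$
M\Big(F_\alpha,\frac1{hI_e}\Big)+\frac{\sigma_\alpha^2}{g}+\frac{H_{ii}^{(a)}-1}{gI_\alpha}+o\Big(\frac1g+\frac1h\Big). \tag{4}
$$
Here $I_e,I_\alpha\in(0,\infty]$ are Fisher informations for location, and $M(F,v)$ is the minimum MSE for recovering a draw from $F$ observed in normal noise of variance $v$. We prove the corresponding formula for every fixed linear combination of effects in both models.

The terms in (4) have classical relatives. Stone (1975) and Bickel (1982) showed that a centre of symmetry and regression slopes can be estimated as well as if the error density were known. Levit (1975) showed that a mean cannot be estimated better than by the sample mean when the distribution is unrestricted. Nonparametric empirical Bayes methods approach $M(F,v)$ when the noise is normal (Robbins 1956; Brown and Greenshtein 2009; Jiang and Zhang 2009), and Liu et al. (2020) developed them for panels. Brown et al. (2018) found asymptotically optimal rules within a family of shrinkage estimators for two-way tables. Wu and Verdú (2011) described $M(F,v)$ for small $v$.

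To our knowledge, no sharp bound over all predictors was previously available for (1) or (2) with unknown distributions. The main difficulty is that we assume no smoothness. The best predictor must learn $F_\alpha$ at the shrinking scale $h^{-1/2}$, from residuals that carry estimation errors of a similar size. The construction works because of a dichotomy. If $I_\alpha=\infty$, the harmful part of these errors can be made negligible. If $I_\alpha<\infty$, there is nothing to learn at that scale.

Section 2 sets out the notation. Sections 3 and 4 give the bounds for models (1) and (2). Section 5 constructs the predictor that attains them, Section 6 treats prediction intervals, and Section 7 concludes. The proofs are in the Appendix.

## 2 Notation

Bars denote averages and a subscript $+$ denotes a sum. The covariates are nonrandom, and any type may be absent. By redefining $\xi_0$, we take $\sum_i\mathbf x_i^{(a)}=\mathbf 0$ and $\sum_j\mathbf x_j^{(b)}=\mathbf 0$. Let $\mathbf D_1,\dots,\mathbf D_4$ be the average outer products of
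$$
\mathbf x_i^{(a)},\quad \mathbf x_j^{(b)},\quad \mathbf x_{ij(c)}^{(ab)}=\mathbf x_{ij}^{(ab)}-\bar{\mathbf x}_{i.}^{(ab)}-\bar{\mathbf x}_{.j}^{(ab)}+\bar{\mathbf x}^{(ab)},\quad \mathbf x_{ijk(c)}^{(w)}=\mathbf x_{ijk}^{(w)}-\bar{\mathbf x}_{ij}^{(w)},
$$
respectively. Put $H_{is}^{(a)}=1+\mathbf x_i^{(a)T}\mathbf D_1^{-1}\mathbf x_s^{(a)}$ and $H_{jt}^{(b)}=1+\mathbf x_j^{(b)T}\mathbf D_2^{-1}\mathbf x_t^{(b)}$.

The target of prediction is
$$
T=\sum_{i\in\mathcal I}a_i\alpha_i+\sum_{j\in\mathcal J}b_j\beta_j+\sum_{i\in\mathcal I}\sum_{j\in\mathcal J}c_{ij}\gamma_{ij},
$$
where the finite sets $\mathcal I,\mathcal J$ and the coefficients are fixed. In model (1), all $c_{ij}=0$. Define
$$
L_a=\sum_{i,s\in\mathcal I}a_ia_s(H_{is}^{(a)}-1),\qquad L_b=\sum_{j,t\in\mathcal J}b_jb_t(H_{jt}^{(b)}-1).
$$
Let $N=\min(g,h)$ if all $c_{ij}=0$, and $N=\min(g,h,m)$ otherwise. Limits are taken along a sequence of designs indexed by $n$.

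If $F$ has an absolutely continuous density $f$, its Fisher information is $I(F)=\int f'^2/f$. Otherwise $I(F)=\infty$, and we set $1/\infty=0$. We write $I_\alpha=I(F_\alpha)$, and so on. Recall that $1/I(F)$ is at most the variance of $F$, with equality for nondegenerate $F$ only in the normal case.

For independent $A\sim F$ and $Z\sim \mathrm N(0,1)$, let
$$
M(F,v)=\operatorname E\operatorname{Var}(A\mid A+v^{1/2}Z),
$$
so that $0\le M(F,v)\le v$. Wu and Verdú (2011) proved that if $F$ has no singular continuous part and its absolutely continuous part has mass $\pi$, then
$$
M(F,v)/v\to\pi\quad\text{as }v\downarrow0. \tag{5}
$$
They also found that the ratio oscillates for the Cantor distribution, which is why we keep $M$ in our general statements.

Let $P$ denote a fixed value of the regression parameters and the distributions. A predictor tailored to one $P$ can be superefficient there, so we measure risk over a shrinking neighbourhood. Call $F'$ an *$\epsilon$-neighbour* of $F$ if it is obtained by reweighting $F$ by a density with values in $[1-\epsilon,1+\epsilon]$ and then translating to mean zero.

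Fix any sequence with $\epsilon_n\to0$ and $N^{1/2}\epsilon_n\to\infty$. Let $\mathcal P_n$ consist of all $P'$ whose regression parameters are within $\epsilon_n$ of those of $P$ and whose distributions are $\epsilon_n$-neighbours of those of $P$. The local minimax MSE is
$$
\mathcal R^*(T)=\inf_{\hat T}\sup_{P'\in\mathcal P_n}\operatorname E_{P'}(\hat T-T)^2 .
$$
The infimum is over all functions of the responses, including those that depend on $P$.

## 3 The two-way crossed design

For model (1) we impose the following condition.

**Condition A**

1. Model (1) holds.
2. Both $g\to\infty$ and $h\to\infty$.
3. The distributions $F_\alpha,F_\beta,F_e$ have positive variances and finite fourth moments.
4. The covariates are uniformly bounded, and the eigenvalues of $\mathbf D_1,\mathbf D_2,\mathbf D_3$ are bounded away from zero.

Condition A2 leaves $g/h$ unrestricted. Condition A3 is slightly weaker than the moment condition of Lyu et al. (2025). The boundedness in Condition A4 is stronger than their moment condition on the covariates.

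**Theorem 1.** *Suppose Condition A holds, and define*
$$
\mathcal R(T)=M\Big(F_\alpha,\frac1{hI_e}\Big)\sum_ia_i^2+M\Big(F_\beta,\frac1{gI_e}\Big)\sum_jb_j^2+\frac1g\Big(\sigma_\alpha^2a_+^2+\frac{L_a}{I_\alpha}\Big)+\frac1h\Big(\sigma_\beta^2b_+^2+\frac{L_b}{I_\beta}\Big).
$$
*Then $\mathcal R^*(T)=\mathcal R(T)+o(N^{-1})$. The predictor $\tilde T$ of Section 5, which does not depend on $P$, satisfies*
$$
\sup_{P'\in\mathcal P_n}\operatorname E_{P'}(\tilde T-T)^2=\mathcal R(T)+o(N^{-1}).
$$

Taking $T=\alpha_i$ gives (4). Dividing by (3) and using (5) gives the efficiency of the EBLUP.

**Corollary 2.** *Suppose Condition A holds, $g/h\to\eta\in(0,\infty)$ and $H_{ii}^{(a)}\to H$. Suppose $F_\alpha$ has no singular continuous part and has absolutely continuous mass $\pi$. Then*
$$
\frac{\mathcal R^*(\alpha_i)}{\operatorname{MSE}_{LSW}(\alpha_i)}\to\frac{\eta\pi/I_e+\sigma_\alpha^2+(H-1)/I_\alpha}{\eta\sigma_e^2+H\sigma_\alpha^2}\in\Big[\frac{\sigma_\alpha^2}{\eta\sigma_e^2+H\sigma_\alpha^2},\,1\Big].
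$$
*The limit is one if and only if $F_e$ is normal, $\pi=1$, and either $H=1$ or $F_\alpha$ is normal. The lower endpoint is attained whenever $F_\alpha$ is discrete, and also when $F_\alpha$ and $F_e$ are both uniform.*

**Remark 1.** The term $\sigma_\alpha^2/g$ survives however irregular the distributions are. If $F_\alpha$ has two atoms, the rows can be sorted into two groups almost without error. The position of zero between the atoms still depends on their probabilities, which must be estimated from $g$ rows.

## 4 The replicated two-way crossed design

For model (2) we impose the following condition.

**Condition B**

1. Model (2) holds.
2. All of $g,h,m\to\infty$.
3. The distributions $F_\alpha,F_\beta,F_\gamma,F_e$ have positive variances and finite fourth moments.
4. The covariates are uniformly bounded, and the eigenvalues of $\mathbf D_1,\dots,\mathbf D_4$ are bounded away from zero.

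The effective noise variances for the three kinds of effect are
$$
v_\alpha=\frac1{hI_\gamma},\qquad v_\beta=\frac1{gI_\gamma},\qquad v_\gamma=\frac1{mI_e}.
$$
Write $M_\alpha=M(F_\alpha,v_\alpha)$, $M_\beta=M(F_\beta,v_\beta)$ and $M_\gamma=M(F_\gamma,v_\gamma)$.

**Theorem 3.** *Suppose Condition B holds, and define*
$$
\begin{aligned}
\mathcal R(T)={}&M_\alpha\sum_i(a_i-c_{i+})^2+M_\beta\sum_j(b_j-c_{+j})^2+M_\gamma\sum_{i,j}c_{ij}^2\\
&+\frac1g\Big(\sigma_\alpha^2a_+^2+\frac{L_a}{I_\alpha}\Big)+\frac1h\Big(\sigma_\beta^2b_+^2+\frac{L_b}{I_\beta}\Big).
\end{aligned}\tag{6}
$$
*Then $\mathcal R^*(T)=\mathcal R(T)+o(N^{-1})$. The predictor $\tilde T$ of Section 5, which does not depend on $P$, satisfies*
$$
\sup_{P'\in\mathcal P_n}\operatorname E_{P'}(\tilde T-T)^2=\mathcal R(T)+o(N^{-1}).
$$

The asymptotic variance of the EBLUP in Lyu et al. (2025) is (6) with each $M(F,v)$ replaced by $v$ and each inverse information replaced by the corresponding variance. The interaction and cell-level cases are as follows.

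**Corollary 4.** *Suppose Condition B holds. Up to terms of order $o(g^{-1}+h^{-1}+m^{-1})$,*
$$
\begin{aligned}
\mathcal R^*(\gamma_{ij})&=M_\alpha+M_\beta+M_\gamma,\\
\mathcal R^*(\alpha_i+\beta_j+\gamma_{ij})&=M_\gamma+\frac{\sigma_\alpha^2}g+\frac{\sigma_\beta^2}h+\frac{H_{ii}^{(a)}-1}{gI_\alpha}+\frac{H_{jj}^{(b)}-1}{hI_\beta}.
\end{aligned}
$$

**Remark 2.** The best MSE for $\gamma_{ij}$ can depend on $F_\alpha$ and $F_\beta$, although the asymptotic variance of its EBLUP does not. If $F_\gamma$ has an atom, as when some interactions are exactly zero, then $M_\alpha=M_\beta=0$. If $F_\gamma$ is discrete, then $\mathcal R^*(\gamma_{ij})=o(N^{-1})$ and even the rate of the EBLUP can be improved.

## 5 An efficient predictor

The predictor is built from two operations. Let $\ell=\lceil\log N\rceil$. Fix twice continuously differentiable functions $\psi_1,\psi_2,\dots$ with $|\psi_l|,|\psi_l'|,|\psi_l''|\le1$. We require that their linear combinations approximate every compactly supported $C^1$ function uniformly, together with its derivative. Rescaled cubic B-splines with dyadic knots are one choice. Put $\boldsymbol\Psi=(\psi_1,\dots,\psi_\ell)^T$.

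**Refitting.** Take a vector $\mathbf z\in\mathbb R^r$ and an orthogonal projection $\boldsymbol\Pi$ with $\boldsymbol\Pi\mathbf 1=\mathbf 1$. Put $\boldsymbol\Pi^\circ=\boldsymbol\Pi-r^{-1}\mathbf 1\mathbf 1^T$ and $\hat{\mathbf w}=\mathbf z-\boldsymbol\Pi\mathbf z$, and define
$$
\hat{\mathbf d}=\frac1r\sum_s\boldsymbol\Psi'(\hat w_s),\qquad \hat{\boldsymbol\Gamma}=\frac1r\sum_s\boldsymbol\Psi(\hat w_s)\boldsymbol\Psi(\hat w_s)^T+\ell^{-1}\mathbf I_\ell,
$$
$$
\hat J=\max(\hat{\mathbf d}^T\hat{\boldsymbol\Gamma}^{-1}\hat{\mathbf d},\ \ell^{-1}),\qquad \hat\varphi=\hat J^{-1}\hat{\mathbf d}^T\hat{\boldsymbol\Gamma}^{-1}\boldsymbol\Psi .
$$
Then $\ell^{-1}\le\hat J\le\ell^2$. Let $\hat V$ be the empirical variance of the $\hat\varphi(\hat w_s)$. The *refit* of $\mathbf z$ is $\boldsymbol\Pi\mathbf z+\boldsymbol\Pi^\circ\hat\varphi(\hat{\mathbf w})$, with $\hat\varphi$ applied componentwise. This is a one-step estimator with a penalised score estimate of the type introduced by Cox (1985). It leaves the overall mean unchanged.

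**Kernel score.** Take a number $U_0$, reference values $(U_s)_{s\in S}$ and a value $\hat J$, and put $K=\lceil\hat J^{1/8}\rceil$. Let $\kappa_K$ be the density of $\Lambda/K$, where $\Lambda$ is standard logistic. Define
$$
\hat p(u)=\frac1{|S|}\sum_{s\in S}\kappa_K(u-U_s),\qquad \hat f=\int\frac{\hat p'(u)}{\hat p(u)}\,\kappa_K(u-U_0)\,du .
$$
The use of a logistic kernel for score estimation follows Schick (1987).

We describe the predictor for model (2). For model (1), take $m=1$, omit $\boldsymbol\xi_4$ and treat $e_{ij}$ as $\gamma_{ij}$.

1. Obtain $\hat{\boldsymbol\xi}_4$ by regressing $y_{ijk}$ on $\mathbf x_{ijk(c)}^{(w)}$. Obtain $\hat{\boldsymbol\xi}_3$ by regressing $\bar y_{ij}-\bar{\mathbf x}_{ij}^{(w)T}\hat{\boldsymbol\xi}_4$ on $\mathbf x_{ij(c)}^{(ab)}$. Put $z_{ijk}=y_{ijk}-\mathbf x_{ij}^{(ab)T}\hat{\boldsymbol\xi}_3-\mathbf x_{ijk}^{(w)T}\hat{\boldsymbol\xi}_4$.

2. Carry out the refits below, the last one only if some $c_{ij}\ne0$.

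   | Vector | Projection onto | Refitted values | Also record |
   |---|---|---|---|
   | $\bar z_{i.}$ | constants and $\mathbf x^{(a)}$ | $\tilde\mu_i^a$ | $\hat J_\alpha,\hat V_\alpha$ |
   | $\bar z_{.j}$ | constants and $\mathbf x^{(b)}$ | $\tilde\mu_j^b$ | $\hat J_\beta,\hat V_\beta$ |
   | $\bar z_{ij}$ | row and column indicators | $\tilde\mu_{ij}$ | $\hat J_\gamma,\hat V_\gamma$ |
   | $z_{ijk}$ | cell indicators | $\tilde\mu_{ij}^w$ | $\hat V_e$ |

   Put $\check\alpha_i=h^{-1}\sum_{t=1}^h\tilde\mu_{it}-\tilde\mu_i^a$, $\ \check\beta_j=g^{-1}\sum_{s=1}^g\tilde\mu_{sj}-\tilde\mu_j^b$ and $\check\gamma_{ij}=\tilde\mu_{ij}^w-\tilde\mu_{ij}$.

3. Choose a nonrandom set $S\subset\{1,\dots,N\}\setminus(\mathcal I\cup\mathcal J)$ of size $\lceil N^{3/4}\rceil$, which is possible for large $N$. For $i\in\mathcal I$ and $j\in\mathcal J$, compute the following kernel scores and noise estimates, the last one only if some $c_{ij}\neq0$.

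   | $U_0$ | $U_s$ | $\hat J$ | Noise estimate |
   |---|---|---|---|
   | $N^{1/2}\check\alpha_i$ | $N^{1/2}\check\alpha_s$ | $\hat J_\alpha$ | $\hat\zeta_i^a=-N^{1/2}\hat V_\gamma\hat f/h$ |
   | $N^{1/2}\check\beta_j$ | $N^{1/2}\check\beta_s$ | $\hat J_\beta$ | $\hat\zeta_j^b=-N^{1/2}\hat V_\gamma\hat f/g$ |
   | $N^{1/2}\check\gamma_{ij}$ | $N^{1/2}\check\gamma_{ss}$ | $\hat J_\gamma$ | $\hat\zeta_{ij}=-N^{1/2}\hat V_e\hat f/m$ |

4. Let $\tilde T$ be $T$ with the effects replaced by
$$
\tilde\alpha_i=\check\alpha_i-\hat\zeta_i^a,\qquad\tilde\beta_j=\check\beta_j-\hat\zeta_j^b,\qquad\tilde\gamma_{ij}=\check\gamma_{ij}-\hat\zeta_{ij}+\hat\zeta_i^a+\hat\zeta_j^b .
$$

## 6 Prediction intervals

Define $\hat{\mathcal R}$ from (6) by replacing each $M(F,v)$ by $v$, each inverse information by the corresponding $\hat V$, and $\sigma_\alpha^2,\sigma_\beta^2$ by $g^{-1}\sum_{s=1}^g\check\alpha_s^2$ and $h^{-1}\sum_{t=1}^h\check\beta_t^2$. For $0<q<1$, let $z_q=\Phi^{-1}(1-q/2)$, where $\Phi$ is the standard normal distribution function.

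**Theorem 5.** *Suppose Condition A or B holds, $\epsilon_n=N^{-1/4}$ and $\liminf N\mathcal R(T)>0$. Suppose $F_\alpha$ and $F_\beta$ have densities, and that $F_\gamma$ has a density if some $c_{ij}\ne0$.*

*(i) Every closed prediction interval $\mathcal C$ with $\liminf\inf_{P'\in\mathcal P_n}P'(T\in\mathcal C)\ge1-q$ has length $|\mathcal C|$ satisfying*
$$
\sup_{P'\in\mathcal P_n}\operatorname E_{P'}|\mathcal C|\ge\{1+o(1)\}\,2z_q\mathcal R(T)^{1/2}.
$$

*(ii) Uniformly over $\mathcal P_n$, the interval $\tilde T\pm z_q\hat{\mathcal R}^{1/2}$ has coverage $1-q+o(1)$ and expected length $\{1+o(1)\}2z_q\mathcal R(T)^{1/2}$.*

The gain can be large for smooth distributions. One simulation setting of Lyu et al. (2025) for model (1) has $F_\alpha=\mathrm N(0,9)$ and $F_e=0.3\,\mathrm N(0.5,1)+0.7\,\mathrm N(-3/14,s^2)$, where $s^2\approx115.1$ makes $\sigma_e^2=81$.

Take $\psi(x)=(x-0.5)\exp\{-(x-0.5)^2/4\}$. Under the first component, $\operatorname E\psi'=1.5^{-3/2}$ and $\operatorname E\psi^2=2^{-3/2}$. Under the second, $\operatorname E\psi'>0$ and $\operatorname E\psi^2\le1/s$. The inequality $(\operatorname E\psi')^2\le I_e\operatorname E\psi^2$ then gives $1/I_e<6.5$.

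With $g=h$ and $H_{ii}^{(a)}=2$, expression (3) is $99/g$, whereas $\mathcal R(\alpha_i)<24.5/g$. The optimal interval is asymptotically less than half as long as the EBLUP interval.

## 7 Conclusion

We have found the first-order limit to improving on EBLUPs in balanced two-way crossed models, for all distributions with finite fourth moments. The terms due to the unknown intercept are irreducible. Each of the other terms can be reduced by an explicit amount, without knowing the distributions.

The remainder $o(N^{-1})$ matches the precision of the expansions of Lyu et al. (2025). When $\mathcal R(T)$ is itself $o(N^{-1})$, we show that the optimal MSE is $o(N^{-1})$ but do not find its exact order. The tuning constants in Section 5 were chosen to make the proofs simple, and we make no claim about finite sample performance.

## Appendix: Proofs

We give the proofs for model (2). Model (1) is the case $m=1$, $e_{ijk}\equiv0$, $c_{ij}\equiv0$, with its errors relabelled $\gamma_{ij}$. When $c_{ij}\equiv0$, the proofs do not use $\sigma_e^2>0$, and use $m\to\infty$ only to ensure that $\bar e_{ij}\to0$. They therefore cover model (1). The letter $C$ denotes constants that do not depend on $n$.

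### A.1 Preliminary lemmas

Let $Y=A+\tau Z$, with $A\sim F$ and $\tau>0$, and let $p_0$ be the density of $Y$. The identities of Tweedie (see Robbins 1956) and Brown (1971) are
$$
\operatorname E(\tau Z\mid Y)=-\tau^2(p_0'/p_0)(Y),\qquad M(F,\tau^2)=\tau^2-\tau^4I(p_0). \tag{7}
$$
The function $M$ is unchanged by translating $A$, and multiplying $A$ and $\tau$ by $c$ multiplies it by $c^2$. Comparing the risks of each rule under the two priors shows that, for an $\epsilon$-neighbour $F'$ of $F$,
$$
(1-\epsilon)M(F,v)\le M(F',v)\le(1+\epsilon)M(F,v). \tag{8}
$$

**Lemma A.1.** *Let $0<\tau\le\tau_0$. The following hold for every $F$, with $C$ depending only on $\tau_0$.*

*(a) If $D$ is independent of $(A,Z)$ and $p$ is the density of $Y+D$, then $\tau^4\{I(p_0)-I(p)\}\le C(\operatorname E|D|)^{1/2}$.*

*(b) For $0\le v\le v'\le\tau_0^2$, we have $0\le M(F,v')-M(F,v)\le C(v'-v)^{1/4}$.*

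*(c) For $Q\ge1$, there is a partition of $\mathbb R$ into intervals of length $Q\tau$ such that*
$$
\operatorname E\operatorname{Var}(A\mid Y,[A])\ge M(F,\tau^2)-C\tau^2Q^{-1/2},
$$
*where $[x]$ is the left endpoint of the interval containing $x$.*

*Proof.* A conditional expectation of $Z$ has fourth moment at most 3. Truncating it at $\pm t$ therefore changes it by at most $3/t^2$ in mean square.

(a) Let $f$ be $p_0'/p_0$ truncated at $\pm t/\tau$. Then
$$
I(p)\ge\int(2fp'-f^2p),\qquad\int(2fp_0'-f^2p_0)\ge I(p_0)-\frac3{\tau^2t^2}.
$$
Since $\|p_0'\|_1\le\tau^{-1}$ and $\|p_0''\|_1\le\tau^{-2}$, we have $\|p-p_0\|_1\le\operatorname E|D|/\tau$ and $\|p'-p_0'\|_1\le\operatorname E|D|/\tau^2$. Hence
$$
\tau^4\{I(p_0)-I(p)\}\le3\tau^2t^{-2}+(2t+t^2)\tau\operatorname E|D|.
$$
If $0<\operatorname E|D|\le1$, take $t=(\operatorname E|D|)^{-1/4}$. If $\operatorname E|D|>1$, use $\tau^4I(p_0)\le\tau^2$.

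(b) Adding independent noise cannot reduce $M$. For $v>0$, the upper bound follows from (7) and (a) with $\tau^2=v$ and $D\sim \mathrm N(0,v'-v)$. For $v=0$, use $M(F,v')\le v'$.

(c) By scaling, take $\tau=1$. Give the partition an independent uniform offset. Let $f(Y,[A])$ be $\operatorname E(Z\mid Y,[A])$ truncated at $\pm t$, with $|f|\le t$ everywhere. The rule $f(Y,[Y])$ for predicting $Z$ uses only $Y$ and the offset, so its risk is at least $M(F,1)$. Given $(A,Z)$, the event $[Y]\ne[A]$ has probability at most $|Z|/Q$. Thus
$$
M(F,1)\le\operatorname E\operatorname{Var}(Z\mid Y,[A])+3t^{-2}+Q^{-1}\operatorname E\{(|Z|+t)^2|Z|\}.
$$
Take $t=Q^{1/4}$, and fix an offset at which the expected conditional variance is at least its average. ∎

Call experiments $\{P_{n,\mathbf u}:\mathbf u\in[0,Q]^d\}$ *standard* if, whenever $\mathbf u_n\to\mathbf u$,
$$
\log(dP_{n,\mathbf u_n}/dP_{n,\mathbf 0})=\mathbf u^T\boldsymbol\Delta_n-|\mathbf u|^2/2+o_p(1),\qquad\boldsymbol\Delta_n\xrightarrow{D}\mathrm N(\mathbf 0,\mathbf I_d)
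$$
under $P_{n,\mathbf 0}$.

We use two classical facts (Hájek 1972; Strasser 1985). First, a location family with finite information is differentiable in quadratic mean. Second, suppose a family is differentiable in quadratic mean at $\mathbf 0$ with score $\dot{\mathbf l}$. Suppose independent observations $X_s$ have parameters $\boldsymbol\vartheta_s$ with $\max|\boldsymbol\vartheta_s|\to0$ and $\sum|\boldsymbol\vartheta_s|^2=O(1)$. Then, under $\mathbf 0$, the log likelihood ratio is
$$
\sum_s\boldsymbol\vartheta_s^T\dot{\mathbf l}(X_s)-\tfrac12\sum_s\operatorname{Var}\{\boldsymbol\vartheta_s^T\dot{\mathbf l}(X_s)\}+o_p(1).
$$
The next lemma is a form of Le Cam's representation theorem; see van der Vaart (1998, Chapters 7 and 9).

**Lemma A.2.** *Let $W_n$ be statistics in standard experiments, with values in a fixed compact Euclidean set. Every subsequence has a further subsequence with the following property. For some randomised statistic $W$ based on $\mathbf X\sim \mathrm N(\mathbf u,\mathbf I_d)$, the law of $W_n$ under $\mathbf u_n$ converges to the law of $W$ under $\mathbf u$ whenever $\mathbf u_n\to\mathbf u$.*

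*Consequently, the Bayes MSE for $\boldsymbol\lambda^T\mathbf u$ is at least that in the normal experiment minus $o(1)$, uniformly over priors on $[0,Q]^d$ and bounded $\boldsymbol\lambda$.*

*Proof.* Along a subsequence, $(W_n,\boldsymbol\Delta_n)$ converges in law under $\mathbf 0$ to some $(W,\mathbf X)$. By Le Cam's third lemma, its limit under $\mathbf u_n$ is this law reweighted by $\exp(\mathbf u^T\mathbf X-|\mathbf u|^2/2)$. The reweighting makes $\mathbf X\sim \mathrm N(\mathbf u,\mathbf I_d)$ and preserves the law of $W$ given $\mathbf X$.

For the last claim, apply this to the Bayes rules for any sequence of priors and any convergent sequence of vectors $\boldsymbol\lambda$. Their risk functions converge along every convergent sequence $\mathbf u_n$, and hence uniformly on the cube, to the risk function of $W$. ∎

### A.2 The lower bounds

**A submodel.** Fix $Q\ge1$ and a bounded function $\chi$ with $\int\chi\,dF_\alpha=0$ and $\int\chi^2dF_\alpha=1$. Put $\nu_\alpha=\int x\chi(x)\,dF_\alpha(x)$. Standardised truncations of $x$ bring $\nu_\alpha$ arbitrarily close to $\sigma_\alpha$.

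Let $\boldsymbol\theta^a=(\theta_0,\boldsymbol\theta_1^T)^T$ have independent coordinates, uniform on $[0,Q]$. Here $\boldsymbol\theta_1$ has the dimension of $\boldsymbol\xi_1$ and is omitted if $I_\alpha=\infty$. Given $\boldsymbol\theta^a$, draw the $A_s$ independently from $(1+g^{-1/2}\theta_0\chi)\,dF_\alpha$ and set $\alpha_s=A_s-g^{-1/2}\nu_\alpha\theta_0$. Add $g^{-1/2}\nu_\alpha\theta_0$ to $\xi_0$ and $(gI_\alpha\mathbf D_1)^{-1/2}\boldsymbol\theta_1$ to $\boldsymbol\xi_1$. Do the same independently for the columns, with $\boldsymbol\theta^b$ and $\nu_\beta$.

For large $n$ all these parameter values lie in $\mathcal P_n$, so $\mathcal R^*(T)$ is at least the Bayes risk. After subtracting the regression function of $P$, the responses are $\rho_s^a+\rho_t^b+\gamma_{st}+e_{stk}$, where
$$
\rho_s^a=A_s+\mathbf x_s^{(a)T}(gI_\alpha\mathbf D_1)^{-1/2}\boldsymbol\theta_1
$$
and $\rho_t^b$ is defined similarly.

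Use the partitions of Lemma A.1(c) for $(F_\alpha,v_\alpha)$, $(F_\beta,v_\beta)$ and $(F_\gamma,v_\gamma)$ for row, column and cell quantities, respectively. When the relevant $v$ is zero, put $[x]=x$. For $(i,j)\in\mathcal I\times\mathcal J$, define
$$
\rho_{ij}=\gamma_{ij}+(\rho_i^a-[\rho_i^a])+(\rho_j^b-[\rho_j^b]).
$$
Then
$$
\begin{aligned}
T={}&\sum_i(a_i-c_{i+})\rho_i^a+\sum_j(b_j-c_{+j})\rho_j^b+\sum_{i,j}c_{ij}\rho_{ij}\\
&-\boldsymbol\lambda_a^T\boldsymbol\theta^a-\boldsymbol\lambda_b^T\boldsymbol\theta^b+\sum_{i,j}c_{ij}([\rho_i^a]+[\rho_j^b]),
\end{aligned}\tag{9}
$$
for nonrandom vectors with $|\boldsymbol\lambda_a|^2=g^{-1}(\nu_\alpha^2a_+^2+L_a/I_\alpha)$ and $|\boldsymbol\lambda_b|^2=h^{-1}(\nu_\beta^2b_+^2+L_b/I_\beta)$.

**Additional information.** Give the predictor the following blocks of variables.

1. The block $(\rho_s^a)_{s\notin\mathcal I}$ and the block $(\rho_t^b)_{t\notin\mathcal J}$.
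2. For each $i\in\mathcal I$, the block consisting of $[\rho_i^a]$ and $(\rho_i^a+\gamma_{it})_{t\notin\mathcal J}$, and the analogous block for each $j\in\mathcal J$.
3. For each $(i,j)\in\mathcal I\times\mathcal J$, the block consisting of $[\rho_{ij}]$ and $(\rho_{ij}+e_{ijk})_{k\le m}$.
4. All $\gamma_{st}$ with $s\notin\mathcal I$ and $t\notin\mathcal J$, and all $e_{stk}$ with $(s,t)\notin\mathcal I\times\mathcal J$.

The responses are functions of the blocks, so the Bayes risk can only decrease. By (9), the blocks confine $T$ to a known interval of length $CQN^{-1/2}$. We may restrict the predictor to this interval. A change of $o(1)$ in total variation in the joint law then changes the Bayes risk by $o(N^{-1})$.

Given $\boldsymbol\theta^a$, the law of $\rho_i^a$ differs from $F_\alpha$ by a reweighting of size $o(1)$ and a shift of size $o(1)$. The shift is present only if $I_\alpha<\infty$, in which case $F_\alpha$ has a density. The total variation distance from $F_\alpha$ is therefore uniformly $o(1)$. The same argument applies to $\rho_j^b$.

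Given the row and column variables, the law of $\rho_{ij}$ is a shift of $F_\gamma$ by $o(1)$. This shift is present only if $I_\gamma<\infty$, so it too is $o(1)$ in total variation.

We may thus take the finitely many $\rho_i^a,\rho_j^b,\rho_{ij}$ in (9) to have laws $F_\alpha,F_\beta,F_\gamma$, independently of each other and of $\boldsymbol\theta^a,\boldsymbol\theta^b$. The blocks, each with its own unknown, are now independent. The Bayes risk for (9) is the sum of their contributions.

**The blocks of types 2 and 3.** If $v_\alpha=0$, the block for row $i$ contributes $0=M_\alpha$. Otherwise, given $[\rho_i^a]$, it is a location experiment in
$$
u=(\rho_i^a-[\rho_i^a])/v_\alpha^{1/2}\in[0,Q].
$$
This experiment is standard because $(h-|\mathcal J|)I_\gamma v_\alpha\to1$, and only its prior depends on $[\rho_i^a]$. By Lemmas A.2 and A.1(c), the Bayes risk for $\rho_i^a$ is at least $M_\alpha-CQ^{-1/2}v_\alpha-o(v_\alpha)$. The column and cell blocks are treated in the same way.

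**The blocks of type 1.** Suppose $I_\alpha<\infty$ and let $f$ be the density of $F_\alpha$. The family $\{1+t\chi(x-z)\}f(x-z)$ is differentiable in quadratic mean at $(t,z)=(0,0)$, with score $(\chi,-f'/f)$. Indeed, its square root is
$$
f^{1/2}(x-z)+\tfrac t2(\chi f^{1/2})(x-z)+O(t^2)\quad\text{in }L^2,
$$
and translation is continuous in $L^2$. If $I_\alpha=\infty$, we need only the family $(1+t\chi)\,dF_\alpha$, which has score $\chi$.

Since $g^{-1}\sum_{s\notin\mathcal I}\mathbf x_s^{(a)}\to\mathbf 0$, the information matrix for $\boldsymbol\theta^a$ tends to the identity. The covariates are bounded, so the Lindeberg condition holds and the experiment is standard. By Lemma A.2, its contribution is at least
$$
|\boldsymbol\lambda_a|^2M(\mathrm{Unif}[0,Q],1)-o(N^{-1}).
$$
By (5) and scaling, $M(\mathrm{Unif}[0,Q],1)\to1$ as $Q\to\infty$. The block for $\boldsymbol\theta^b$ is similar.

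Add the contributions and multiply by $N$. Let $n\to\infty$, then $Q\to\infty$, then $\nu_\alpha\to\sigma_\alpha$ and $\nu_\beta\to\sigma_\beta$. This gives
$$
\liminf N\{\mathcal R^*(T)-\mathcal R(T)\}\ge0, \tag{10}
$$
which is the lower bound in Theorems 1 and 3.

**Proof of Theorem 5(i).** Intersect $\mathcal C$ with the known interval containing $T$, using a single point of that interval if the intersection is empty. Changes of $o(1)$ in total variation now alter its average coverage, and $N^{1/2}$ times its average length, by $o(1)$.

Make the same replacement of the joint law as above. If all $c_{ij}=0$, the cell blocks are then ancillary. For each remaining block with $v>0$, replace the density of its $\rho$ by its averages over the intervals of the partition. This costs $o(1)$ in total variation because the mesh tends to zero.

The vector $\mathbf u$ consisting of $\boldsymbol\theta^a$, $\boldsymbol\theta^b$ and all the rescaled positions $u$ is now uniform on a cube $[0,Q]^d$. It is independent of the endpoints $[\cdot]$, and the blocks form a standard experiment for it. By (9), $N^{1/2}T$ is a known quantity plus $\boldsymbol\lambda_n^T\mathbf u$. The vectors $\boldsymbol\lambda_n$ are bounded and, since $M(F,v)\le v$,
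$$
|\boldsymbol\lambda_n|^2\ge N\mathcal R(T)-C(\sigma_\alpha^2-\nu_\alpha^2+\sigma_\beta^2-\nu_\beta^2).
$$

From any subsequence, pass to a further one along which $\boldsymbol\lambda_n\to\boldsymbol\lambda$. We have $\boldsymbol\lambda\ne\mathbf 0$ when $\nu_\alpha,\nu_\beta$ are close to $\sigma_\alpha,\sigma_\beta$. Apply Lemma A.2 to the centred and rescaled endpoints of $\mathcal C$. This yields a randomised interval $\mathcal C_\infty$ based on $\mathbf X=\mathbf u+\mathbf Z$, where $\mathbf Z\sim \mathrm N(\mathbf 0,\mathbf I_d)$. Its average length is the limit of the rescaled average lengths. Its average coverage of $\boldsymbol\lambda^T\mathbf u$ is at least $1-q$, by the portmanteau theorem for closed sets and Fatou's lemma.

The law of $(\mathbf X,\mathbf Z)$ is within $d/Q$ in total variation of the law under which $\mathbf X$ is uniform on the cube and independent of $\mathbf Z$. Under the latter, an interval of length $w$ covers $\boldsymbol\lambda^T(\mathbf X-\mathbf Z)$ with conditional probability at most $2\Phi\{w/(2|\boldsymbol\lambda|)\}-1$. This function of $w\ge0$ is concave and takes values in $[0,1]$. Changing back to the original law and using Jensen's inequality gives
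$$
1-q\le2\Phi\Big(\frac{\operatorname E|\mathcal C_\infty|}{2|\boldsymbol\lambda|}\Big)-1+\frac{2d}Q .
$$
Letting $Q\to\infty$, $\nu_\alpha\to\sigma_\alpha$ and $\nu_\beta\to\sigma_\beta$ completes the proof. ∎

### A.3 The two operations

For the upper bounds it suffices to work under an arbitrary sequence $P_n\in\mathcal P_n$. Its distributions $F_{\alpha,n},\dots,F_{e,n}$ have bounded fourth moments. They converge weakly to those of $P$, and their variances converge.

From here on, $\|\cdot\|_2$ and $\|\cdot\|_4$ are norms of random variables, and $\|\cdot\|_1$ is the Lebesgue $L^1$ norm of a function. We write $X=O_*(a)$ if $\|X\|_2\le C\ell^Ca$, uniformly in any indices.

**Lemma A.3.** *Let $\mathbf z=\boldsymbol\mu+\mathbf w+\boldsymbol\varepsilon$, where $\boldsymbol\mu$ is a possibly random vector in the range of $\boldsymbol\Pi$. Suppose the $w_s$ are independent and identically distributed with mean zero and bounded fourth moment, and their law converges weakly to $F$. Suppose also that*
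$$
\|\varepsilon_s\|_4\le C/N,\qquad\Pi_{ss}\le C/N,\qquad\textstyle\sum_t|\Pi_{st}|\le C .
$$
*Define $\mathbf d,\boldsymbol\Gamma,J,\varphi,V$ as in Section 5, with the law of $w_1$ in place of the empirical law of the residuals. Then:*

*(a) $\liminf J\ge I(F)$, and for large $n$ we have $\operatorname E\varphi'(w_1)=1$ and $V\le1/J$;*

*(b) $\hat J-J$ and $\hat V-V$ are $O_*(N^{-1/2})$;*

*(c) the refit equals $\boldsymbol\mu+\bar w\mathbf 1+\boldsymbol\Pi^\circ\varphi(\mathbf w)+O_*(N^{-1})$ componentwise.*

*Proof.* (a) We have
$$
\mathbf d^T\boldsymbol\Gamma^{-1}\mathbf d=\max_{\boldsymbol\lambda\in\mathbb R^\ell}\big[2\operatorname E\boldsymbol\lambda^T\boldsymbol\Psi'(w_1)-\operatorname E\{\boldsymbol\lambda^T\boldsymbol\Psi(w_1)\}^2-|\boldsymbol\lambda|^2/\ell\big].
$$
Fixing a finite linear combination and letting $n\to\infty$ shows that the lower limit is at least $\sup_\psi\int(2\psi'-\psi^2)\,dF$, taken over compactly supported $C^1$ functions. For every $F$, the information $I(F)$ is the supremum of $(\int\psi'dF)^2/\int\psi^2dF$ over such functions with positive denominator (Huber 1981, Theorem 4.2). Rescaling $\psi$ shows that the lower limit is at least $I(F)>0$. Thus $J=\mathbf d^T\boldsymbol\Gamma^{-1}\mathbf d$ for large $n$, which gives $\operatorname E\varphi'(w_1)=1$ and $\operatorname E\varphi(w_1)^2\le1/J$.

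(b) Since $\sum_t\Pi_{st}^2=\Pi_{ss}\ge1/r$, we have $r\ge N/C$ and $\|(\boldsymbol\Pi\mathbf w)_s\|_4\le CN^{-1/2}$. Also
$$
\hat w_s=w_s-(\boldsymbol\Pi\mathbf w)_s+\varepsilon_s',\qquad\|\varepsilon_s'\|_4\le C/N .
$$
Hence the residual averages of $\psi_l$, $\psi_l'$ and $\psi_l\psi_{l'}$ are within $CN^{-1/2}$ in $L^4$ of their population values. The quantities $\hat J$, $\hat V$ and the coefficients of $\hat\varphi$ are functions of these averages. Because $\hat{\boldsymbol\Gamma}\ge\ell^{-1}\mathbf I_\ell$ and $\hat J\ge\ell^{-1}$, these functions and their Lipschitz constants are bounded by $C\ell^C$. This proves (b), and shows that the coefficients of $\hat\varphi-\varphi$ are at most $C\ell^CN^{-1/2}$ in $L^4$.

(c) Since $\boldsymbol\Pi^\circ\mathbf 1=\mathbf 0$, the components of $\boldsymbol\Pi^\circ\psi_l(\hat{\mathbf w})$ are at most $CN^{-1/2}$ in $L^4$. By the Cauchy–Schwarz inequality, replacing $\hat\varphi$ by $\varphi$ in the refit costs $O_*(N^{-1})$. Taylor's theorem gives
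$$
\varphi(\hat w_t)=\varphi(w_t)-\varphi'(w_t)(\boldsymbol\Pi\mathbf w)_t+O_*(N^{-1}).
$$
As $\boldsymbol\Pi\mathbf w-\boldsymbol\Pi^\circ\boldsymbol\Pi\mathbf w=\bar w\mathbf 1$, it remains to bound
$$
\sum_{t,u}\Pi_{st}^\circ\Pi_{tu}\{\varphi'(w_t)-1\}w_u .
$$
The terms with $t=u$ sum to $O_*(N^{-1})$ by the triangle inequality. The other terms have mean zero, and two of them are uncorrelated unless they involve the same pair $\{t,u\}$. Their sum has second moment at most $C\ell^C\sum_{t,u}(\Pi_{st}^\circ)^2\Pi_{tu}^2\le C\ell^CN^{-2}$. ∎

The next lemma contains the dichotomy described in the Introduction.

**Lemma A.4.** *Let $|S|=\lceil N^{3/4}\rceil$ with $0\notin S$. For $s\in S\cup\{0\}$, let*
$$
U_s=Y_s+\delta_s+\omega+\varepsilon_s,\qquad Y_s=N^{1/2}A_s+\tau Z_s ,
$$
*where $\omega$ is any random variable. Assume the following.*

- *The $A_s$ are independent draws from an $\epsilon_n$-neighbour $F_n$ of a fixed $F$ with finite variance, and the $Z_s$ are independent standard normal variables. The three families $(A_s)$, $(Z_s)$, $(\delta_s)$ are independent.*
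- *The nonrandom numbers $\tau$ and $J$ satisfy $0\le\tau\le C$, $J\le\ell^2$ and $\liminf J\ge I(F)$.*
- *We have $\operatorname E\delta_s^2\le C/J$ and $\max_s|\varepsilon_s|=O_*(N^{-1/8})$.*
- *We have $0<\hat J\le\ell^2$, and $\hat J-J$ and $\hat\tau^2-\tau^2$ are $O_*(N^{-1/2})$.*

*Then the kernel score satisfies $\|\hat\tau^2\hat f+\operatorname E(\tau Z_0\mid Y_0)\|_2\to0$.*

*Proof.* The logistic kernel satisfies $\kappa_K\le K$, $|\kappa_K'|\le K\kappa_K$ and $|\kappa_K''|\le K^2\kappa_K$. Thus $|\hat f|\le K\le\ell$. Also $\hat f$ depends only on the differences $U_0-U_s$, and differentiation shows that moving each $U_s$ by at most $\varepsilon$ changes it by at most $4K^2\varepsilon$. We may therefore take $\omega=\varepsilon_s=0$ and $\hat\tau=\tau$. The case $\tau=0$ is then trivial.

Outside an event of probability at most $C\ell^C/N$, which contributes $o(1)$, we have $|\hat J-J|\le1$. Then $K$ is one of at most five positive integers within 2 of $J^{1/8}$. It suffices to prove the claim for each nonrandom sequence of such integers.

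Let $p_0$ and $p$ be the densities of $Y_0$ and $Y_0+\Lambda/K$, with $\Lambda$ independent of everything else. Put $\bar p=|S|^{-1}\sum_{s\in S}p(\cdot-\delta_s)$. Given $(\delta_s)$, the variables $\hat p(u)$ and $\hat p'(u)$ have means $\bar p(u)$ and $\bar p'(u)$, and variances at most $K^3\bar p(u)/|S|$. The Cauchy–Schwarz inequality with weight $N+u^2$ gives $\operatorname E\int\bar p^{1/2}\le CN^{1/4}$. Therefore
$$
\operatorname E\|\hat p-\bar p\|_1+\operatorname E\|\hat p'-\bar p'\|_1\le C\ell^CN^{-1/8}. \tag{11}
$$
By passing to subsequences, we need only consider two cases.

*Case 1: $J\to\infty$.* Here $K\to\infty$ and $\|\delta_s\|_2\le CK^{-4}$. By the Lipschitz bound, we may take $\delta_0=0$. Let $f=\operatorname E\{(p'/p)(Y_0+\Lambda/K)\mid Y_0\}$. We have
$$
|\hat p'/\hat p-p'/p|\,p\le|\hat p'-p'|+K|\hat p-p|,
$$
and $Y_0$ is independent of $\hat p$. Using (11), $\|p'\|_1\le K$ and $\|p''\|_1\le K^2$, we obtain
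$$
\operatorname E(\hat f-f)^2\le2K\operatorname E\big(\|\hat p'-p'\|_1+K\|\hat p-p\|_1\big)\le o(1)+4K^3\max_s\operatorname E|\delta_s|\to0 .
$$
Jensen's inequality, (7) applied to $N^{1/2}A_0+\Lambda/K$, and Lemma A.1(a) give
$$
\operatorname E(\tau Z_0+\tau^2f)^2\le\tau^2-\tau^4I(p)\le\tau^2-\tau^4I(p_0)+CK^{-1/2}.
$$
Here $\tau^2-\tau^4I(p_0)=\operatorname E\operatorname{Var}(\tau Z_0\mid Y_0)$, and $f$ is a function of $Y_0$. By orthogonality, $\|\tau^2f+\operatorname E(\tau Z_0\mid Y_0)\|_2^2\le CK^{-1/2}\to0$.

*Case 2: $J$ is bounded.* Here $K$ is bounded and $I(F)<\infty$. We show that both terms in the claim tend to zero. Convolution does not increase information, so (7) and (8) give
$$
\|\operatorname E(\tau Z_0\mid Y_0)\|_2^2=\tau^2-NM(F_n,\tau^2/N)\le\tau^2-(1-\epsilon_n)\{\tau^2-\tau^4I(F)/N\}\to0 .
$$
The derivative of the density of $F$ has $L^1$ norm at most $I(F)^{1/2}$. It follows that $\|p'\|_1\le\{I(F)/N\}^{1/2}+K\epsilon_n\to0$. Given $(\delta_s)$, the variable $U_0$ is independent of $\hat p$. By (11),
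$$
\operatorname E|\hat f|\le\operatorname E\|\hat p'\|_1+K\operatorname E\|\hat p-p(\cdot-\delta_0)\|_1\le o(1)+\|p'\|_1\big(1+2K\max_s\operatorname E|\delta_s|\big)\to0 .
$$
Since $\hat f$ is bounded, $\|\hat f\|_2\to0$. ∎

### A.4 The upper bounds

**Steps 1 and 2.** The errors $\hat{\boldsymbol\xi}_4-\boldsymbol\xi_4$ and $\hat{\boldsymbol\xi}_3-\boldsymbol\xi_3$ are at most $C(gh)^{-1/2}\le C/N$ in $L^4$. The first is an average of the $e_{ijk}$ with bounded weights. The second is such an average of the $w_{ij}=\gamma_{ij}+\bar e_{ij}$, plus a bounded linear function of the first.

Lemma A.3 therefore applies to the four refits, with noise variables
$$
\alpha_i+\bar w_{i.},\qquad\beta_j+\bar w_{.j},\qquad w_{ij},\qquad e_{ijk}.
$$
Their laws converge to $F_\alpha,F_\beta,F_\gamma,F_e$, and we label the resulting $\varphi,J,V$ accordingly. By part (a), $\limsup V\le1/I$ for each of the four.

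Adding a constant to $\varphi$ does not affect part (c). We choose the constants so that $\varphi_\alpha(\alpha_1)$, $\varphi_\beta(\beta_1)$, $\varphi_\gamma(w_{11})$ and $\varphi_e(e_{111})$ have mean zero. Define
$$
\zeta_s^a=\frac1h\sum_{t\notin\mathcal J}\varphi_\gamma(w_{st}),\qquad\zeta_t^b=\frac1g\sum_{s\notin\mathcal I}\varphi_\gamma(w_{st}),\qquad\zeta_{st}=\frac1m\sum_k\varphi_e(e_{stk}),
$$
$$
\boldsymbol\Theta_a=\frac1g\mathbf D_1^{-1}\sum_{s=1}^g\mathbf x_s^{(a)}\varphi_\alpha(\alpha_s),\qquad\boldsymbol\Theta_b=\frac1h\mathbf D_2^{-1}\sum_{t=1}^h\mathbf x_t^{(b)}\varphi_\beta(\beta_t).
$$

The differences $\varphi_\alpha(\alpha_s+\bar w_{s.})-\varphi_\alpha(\alpha_s)$ are independent, identically distributed and $O_*(h^{-1/2})$. Since $\sum_s\mathbf x_s^{(a)}=\mathbf 0$, including them in $\boldsymbol\Theta_a$ would change it by $O_*(N^{-1})$. For the same reason, and because $J_\alpha\le\ell^2$,
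$$
\operatorname{Var}\varphi_\alpha(\alpha_1)=V_\alpha+O(\ell^CN^{-1/2})\le C/J_\alpha .
$$
Averages over the whole table of the centred noise terms are $O_*(N^{-1})$, and so are the finitely many terms omitted from $\zeta_s^a$ and $\zeta_t^b$. Lemma A.3(c) now gives, uniformly in $s$ and $t$,
$$
\begin{aligned}
\check\alpha_s&=\alpha_s+\zeta_s^a-\bar\alpha-\mathbf x_s^{(a)T}\boldsymbol\Theta_a+O_*(N^{-1}),\\
\check\beta_t&=\beta_t+\zeta_t^b-\bar\beta-\mathbf x_t^{(b)T}\boldsymbol\Theta_b+O_*(N^{-1}),\\
\check\gamma_{st}&=\gamma_{st}+\zeta_{st}-\zeta_s^a-\zeta_t^b+O_*(N^{-1}).
\end{aligned}\tag{12}
$$

**Normal coupling.** Let $X_l$ be independent and centred, with total variance $B^2>0$. Rio (2009) proved that the quadratic Wasserstein distance between $\sum X_l$ and $\mathrm N(0,B^2)$ is at most an absolute constant times $(\sum\operatorname EX_l^4/B^2)^{1/2}$.

Each $\varphi$ is bounded by $C\ell^C$. On an enlarged probability space, we thus have
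$$
\zeta_s^a=(V_\gamma/h)^{1/2}Z_s^a+O_*(N^{-1}),\quad\zeta_t^b=(V_\gamma/g)^{1/2}Z_t^b+O_*(N^{-1}),\quad\zeta_{st}=(V_e/m)^{1/2}Z_{st}+O_*(N^{-1}).
$$
Each $Z$ is standard normal and is a function of the corresponding $\zeta$ and its own independent uniform variable.

**Step 3.** We check the hypotheses of Lemma A.4. After multiplication by $N^{1/2}$, the remainders in (12) and in the coupling are $O_*(N^{-1/2})$. Their maximum over $|S|+1$ indices is $O_*(N^{3/8-1/2})=O_*(N^{-1/8})$.

For row $i$, take $A_s=\alpha_s$, $\tau^2=NV_\gamma/h$, $J=J_\alpha$ and $\omega=-N^{1/2}\bar\alpha$. Let $\delta_s$ be $-N^{1/2}\mathbf x_s^{(a)T}\boldsymbol\Theta_a$ with the summands indexed by $S\cup\mathcal I$ deleted from $\boldsymbol\Theta_a$. The deletion changes all the $\delta_s$ simultaneously by $O_*(N^{1/2}|S|^{1/2}/g)=O_*(N^{-1/8})$. It gives the required independence, and $\operatorname E\delta_s^2\le C/J_\alpha$. Columns are treated in the same way.

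For cell $(i,j)$, take the $A$'s to be $\gamma_{ij}$ and the $\gamma_{ss}$, with $\tau^2=NV_e/m$, $J=J_\gamma$ and $\omega=0$. At each of these cells $(s,t)$, let $\delta$ be $-N^{1/2}(\zeta_s^a+\zeta_t^b)$ with any summands from the reference cells deleted. At most two summands are deleted, so the change is at most $C\ell^CN^{-1/2}$. No summand comes from cell $(i,j)$. The required independence follows, and $\operatorname E\delta^2\le CV_\gamma\le C/J_\gamma$.

Lemma A.4 therefore shows that $\zeta_i^a-\hat\zeta_i^a$ is within $o(N^{-1/2})$ in $L^2$ of
$$
R_i^a=(V_\gamma/h)^{1/2}\big[Z_i^a-\operatorname E\{Z_i^a\mid\alpha_i+(V_\gamma/h)^{1/2}Z_i^a\}\big].
$$
This variable has mean zero and variance $M(F_{\alpha,n},V_\gamma/h)$. The analogous variables $R_j^b$ and $R_{ij}$ have variances $M(F_{\beta,n},V_\gamma/g)$ and $M(F_{\gamma,n},V_e/m)$.

**Completion of the proofs of Theorems 1 and 3.** By (12) and Step 4, up to $o(N^{-1/2})$ in $L^2$,
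$$
\begin{aligned}
\tilde T-T={}&\sum_i(a_i-c_{i+})R_i^a+\sum_j(b_j-c_{+j})R_j^b+\sum_{i,j}c_{ij}R_{ij}\\
&-\sum_ia_i(\bar\alpha+\mathbf x_i^{(a)T}\boldsymbol\Theta_a)-\sum_jb_j(\bar\beta+\mathbf x_j^{(b)T}\boldsymbol\Theta_b).
\end{aligned}\tag{13}
$$
Delete from the second line the summands involving $\alpha_s$ for $s\in\mathcal I$ and $\beta_t$ for $t\in\mathcal J$. This costs $O_*(N^{-1})$. The individual $R$'s and the two sums in the second line then depend on disjoint sets of independent variables. They have mean zero, so their variances add.

Because $\sum_s\mathbf x_s^{(a)}=\mathbf 0$, the first sum in the second line has variance $g^{-1}(\sigma_\alpha^2a_+^2+V_\alpha L_a)+o(N^{-1})$. The second is similar. By (8), Lemma A.1(b) after rescaling by $N^{1/2}$, and $\limsup V_\gamma\le1/I_\gamma$,
$$
M(F_{\alpha,n},V_\gamma/h)\le M_\alpha+o(N^{-1}).
$$
The column and cell terms are bounded in the same way. Hence $\operatorname E_{P_n}(\tilde T-T)^2\le\mathcal R(T)+o(N^{-1})$. The sequence $P_n\in\mathcal P_n$ was arbitrary, so this and (10) prove both theorems. ∎

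**Proof of Theorem 5(ii).** We first show that $V\to1/I(F)$ in each refit. Only the lower bound with $I(F)<\infty$ remains to be proved. The noise variable $w$ is a draw from $F_n$ plus an independent term. Replacing $F_n$ by $F$ changes $\operatorname E\varphi'(w)=1$ and $\operatorname{Var}\varphi(w)=V$ by $O(\ell^C\epsilon_n)=o(1)$. After the replacement, integration by parts and the Cauchy–Schwarz inequality give $\{\operatorname E\varphi'(w)\}^2\le I(F)\operatorname{Var}\varphi(w)$. Thus $\liminf V\ge1/I(F)$.

Since the relevant effects have densities, (5) and (8) show that the conditional expectation subtracted in each $R$ is $o(N^{-1/2})$ in $L^2$. The first line of (13) is therefore normal up to a negligible error.

After multiplication by $N^{1/2}$, the second line is a sum of independent centred terms whose fourth moments add to at most $C\ell^C/N\to0$. Lyapunov's theorem and the variance calculation above give
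$$
(\tilde T-T)/\mathcal R(T)^{1/2}\xrightarrow{D}\mathrm N(0,1).
$$

Finally, (12) implies $\check\alpha_s-\alpha_s=O_*(N^{-1/2})$, so $g^{-1}\sum_s\check\alpha_s^2\to\sigma_\alpha^2$ in mean. The same holds for the columns. Together with Lemma A.3(b) and (5), this gives $\operatorname E|\hat{\mathcal R}/\mathcal R(T)-1|\to0$. The claims about coverage and expected length follow along every sequence $P_n\in\mathcal P_n$, and hence uniformly. ∎
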